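\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Worst-case limits of PWM-induced signal injection with many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ripple of a PWM-fed device can be decoded into a ``virtual measurement''. We determine how this scales to $m$ inputs, each compared to its own fixed carrier of bounded slope, with a common period. With one pulse per period and $m$ large, \emph{whatever the carriers}, every cube of fixed size contains a constant input at which a timing error of $e^{-\kappa m/\log m}$ periods makes the ripples linearly dependent. On a centered cube, the best achievable timing margin is $e^{-\Theta(m)}$ for phase-shifted triangular carriers. With $k\ge2$ pulses per period and a slope bound of at least $8k$, it is $m^{-k/(k-1)}$ up to logarithmic factors. For a bilinear plant with white measurement noise, the worst-case observation time is accordingly at least nearly exponential with one pulse, for every estimator, and polynomial with suitable two-pulse carriers.
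\end{abstract}

\section{Introduction}\label{sec:intro}
A fast oscillation on the input of a system leaves on its output a ripple that may reveal otherwise unobservable states. This principle comes from sensorless motor control~\cite{JL}, and was formalized in~\cite{CJMMR} through the notion of virtual measurement. When the input goes through Pulse Width Modulation (PWM), the oscillation is already there~\cite{WX}. Surroop, Combes, Martin and Rouchon~\cite{SCMR} showed how to obtain the virtual measurement from it for single-input systems, and expected no essential difficulty with several inputs. The formulas do carry over, provided the ripples of the different inputs are linearly independent. Independence is a hypothesis of the demodulation theory of~\cite{SCM}. It is examined in~\cite{IECON} for three-phase motors, where it can fail with a single carrier and is restored by interleaving. We know of no earlier limitation that applies to all carrier shapes and phases.

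The present paper gives such a limitation, together with carriers that nearly attain it. Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
where each of the $m$ components of $u$ is impressed through PWM with period~$\eps$. To first order, the ripple on $y$ is $y_v\,s_1(u,t/\eps)$. The row vector $y_v:=\eps h'(x)g(x)$ is the virtual measurement, and the column vector $s_1$ is set by the modulator. Recovering $y_v$ amounts to inverting the matrix~\cite{IECON}
\begin{equation}\label{eq:A}
\mathcal A(u):=\int_0^1s_1(u,\sigma)s_1(u,\sigma)^T\,d\sigma.
\end{equation}
External probing signals can be made orthogonal once and for all. Here they depend on~$u$, which is imposed by the control task, so the carriers must be good for all $u$ at once.

In section~\ref{sec:pwm} we relate $\mathcal A(u)$ to the \emph{timing margin}, the smallest error on the switching instants that makes it singular. In section~\ref{sec:main} we bound the worst-case margin of arbitrary carriers of bounded slope, and build carriers that nearly reach the bound. On a fixed range of inputs, the margin is nearly exponentially small in $m$ with one pulse per period, but can be polynomial with two. Section~\ref{sec:demod} draws the consequences for any demodulator in the presence of noise, and section~\ref{sec:example} exhibits exact singularities with few inputs.

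The main outside tool is the rainbow cycle theorem of Alon, Buci\'c, Sauermann, Zakharov and Zamir~\cite{ABSZZ}, which nearly settles a question of~\cite{KMSV}. The way we use it is borrowed from coding theory, as detailed in section~\ref{sec:proof1}. Our exponents parallel those of the lower bounds for locally decodable codes with $2k$ queries~\cite{KdW}.

The following conventions are in force:
\begin{itemize}
\item the normalized time $\sigma=t/\eps$ lives on the circle $\Rset/\mathbb Z$, with distance $\dist$; $\delta_\sigma$ is the Dirac mass at~$\sigma$
\item $|\cdot|$ is the Euclidean norm, $\norm{\cdot}$ the $L^2$ norm on the circle, and $\log$ the natural logarithm
\item an edge coloring of a graph is \emph{proper} if edges sharing a vertex have different colors; a cycle is \emph{rainbow} if all its edges have different colors.
\end{itemize}

\section{PWM with several inputs}\label{sec:pwm}
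We scale the inputs to the range $(-1,1)$. Input $i$ is compared to a carrier $c_i$, so the signal actually applied is
\[
\mathcal M_i(u_i,\sigma):=\sign\bigl(u_i-c_i(\sigma)\bigr).
\]

\begin{definition}
A \emph{$k$-pulse carrier of slope $L$} is a $1$-periodic $L$-Lipschitz function $c_i$ made, on each period, of $2k$ strictly monotone ramps going alternately from $1$ to $-1$ and from $-1$ to~$1$, and such that $\mathcal M_i(u_i,\cdot)$ has mean $u_i$ for all $u_i\in(-1,1)$.
\end{definition}

Number the ramps $j=1,\dots,2k$, starting with a falling one, and let $e_{ij}=e_{ij}(u_i)$ be the switching instant of input $i$ on ramp~$j$. The carriers of~\cite{SCMR,IECON} are the \emph{triangular} ones, $c_i(\sigma)=4\dist(\sigma,\gamma_i)-1$, with phases~$\gamma_i$. They have $k=1$, $L=4$, and
\begin{equation}\label{eq:tri}
e_{i1}=\gamma_i-\tfrac{1+u_i}{4},\qquad e_{i2}=\gamma_i+\tfrac{1+u_i}{4}.
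\end{equation}

The $i$-th component of $s_1(u,\cdot)$ is the zero-mean primitive of $\mathcal M_i(u_i,\cdot)-u_i$. For $z\in\Rset^m$, set $w_z:=z^Ts_1(u,\cdot)$. Then $z^T\mathcal A(u)z=\norm{w_z}^2$ and, in the sense of distributions,
\begin{equation}\label{eq:nu}
w_z''=2\sum_{i=1}^mz_i\nu_i,\qquad
\nu_i:=\sum_{j=1}^{2k}(-1)^{j+1}\delta_{e_{ij}}.
\end{equation}
Hence $\mathcal A(u)$ is singular exactly when the measures $\nu_1,\dots,\nu_m$ are linearly dependent.

\begin{definition}
The \emph{excitation} $\lambda(u)$ is the smallest eigenvalue of~$\mathcal A(u)$. The \emph{timing margin} $\mu(u)$ is the smallest $\eta\ge0$ such that $\nu_1,\dots,\nu_m$ can be made linearly dependent by moving each $e_{ij}$ by at most~$\eta$.
\end{definition}

The minimum exists by compactness. The excitation governs the sensitivity to noise, while the margin is to be compared with jitter and clock resolution. Given $S\subset\{1,\dots,m\}$, the \emph{instants of $S$} are the $2k|S|$ instants $e_{ij}$ with $i\in S$. One of them is \emph{$\eta$-isolated in $S$} if it is at distance at least $\eta$ from all the others.

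\begin{lemma}\label{lem:basic}
Let $u\in(-1,1)^m$ and $\eta>0$.
\begin{enumerate}
\item[(a)] Some unit vector $z$ has $\sup|w_z|\le4k\sqrt m\,\mu(u)$. In particular $\lambda(u)\le16k^2m\,\mu(u)^2$.
\item[(b)] If every nonempty $S$ has an $\eta$-isolated instant, then $\mu(u)\ge\eta/2$.
\item[(c)] Let $Q$ be a closed arc, possibly a point, of length at most $1-2\eta$. There is a function $\psi$ with values in $[0,1]$, equal to $1$ on $Q$ and to $0$ at distance at least $\eta$ from~$Q$, such that for all~$z$
\[
\Bigl|\sum_iz_i\int\psi\,d\nu_i\Bigr|\le\sqrt6\,\eta^{-3/2}\norm{w_z}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Move the instants by at most $\mu(u)$ so that the new measures satisfy $\sum z_i\tilde\nu_i=0$ with $|z|=1$. A difference of two Dirac masses is, up to sign, the derivative of the indicator of the shortest arc between them. Hence $w_z''=2\sum z_i(\nu_i-\tilde\nu_i)=\varphi'$, where
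\[
\int_0^1|\varphi|\le4k\mu(u)\sum_i|z_i|\le4k\sqrt m\,\mu(u).
\]
Thus $w_z'=\varphi-\int_0^1\varphi$. As $w_z$ is periodic and vanishes somewhere, $\sup|w_z|\le\frac12\int_0^1|w_z'|\le\int_0^1|\varphi|$.

(b) Let $z\ne0$ have support~$S$. After displacements smaller than $\eta/2$, an $\eta$-isolated instant is still distinct from the other instants of~$S$. So $\sum z_i\tilde\nu_i$ has a nonzero mass there.

(c) Take $\psi:=1-3s^2+2s^3$ with $s:=\min(1,\dist(\cdot,Q)/\eta)$. It is $C^1$ and piecewise~$C^2$, with $\norm{\psi''}^2=24\eta^{-3}$. By~\eqref{eq:nu} the sum equals $\frac12\int_0^1w_z\psi''$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\section{Limits of the PWM-induced excitation}\label{sec:main}
The three theorems are stated and discussed in section~\ref{sec:results}. Their proofs, in sections~\ref{sec:proof1} to~\ref{sec:proof3}, are independent of each other and are not needed afterwards.

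\subsection{Main results}\label{sec:results}
The first result applies to every choice of carriers.

\begin{theorem}\label{th:all}
For every $k\ge1$ there are $\kappa,\rho_0>0$ with the following property. Let $c_1,\dots,c_m$ be $k$-pulse carriers of slope~$L$, and let $B\subset(-1,1)^m$ be a product of closed intervals of length~$2r$. If $\rho:=rm/L\ge\rho_0$, some $u\in B$ satisfies
\[
\mu(u)\le
\begin{cases}
\exp\bigl(-\kappa\rho/\log\rho\bigr)&\text{if }k=1,\\[1mm]
\kappa^{-1}\bigl(\log^2\!\rho\,/\rho\bigr)^{k/(k-1)}&\text{if }k\ge2.
\end{cases}
\]
\end{theorem}

For triangular carriers the logarithm disappears, and the exponential rate can be bracketed.

\begin{theorem}\label{th:tri}
Consider triangular carriers. Let $0<r<1$, and let $G$ be the largest integer such that $Gr<1$.
\begin{enumerate}
\item[(i)] Let $0<r'<r$, and let $m$ be large enough in terms of $r$ and~$r'$. For all phases, some $u\in[-r,r]^m$ satisfies $\mu(u)\le2^{-r'm}$.
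\item[(ii)] For every $m$ there are phases such that, for all $u\in[-r,r]^m$,
\[
\mu(u)\ge\kappa m^{-1}2^{-m/G},\qquad\lambda(u)\ge\kappa m^{-6}8^{-m/G},
\]
where $\kappa>0$ depends only on~$r$.
\end{enumerate}
\end{theorem}

With several pulses, the exponent in Theorem~\ref{th:all} is exact.

\begin{theorem}\label{th:multi}
Let $k\ge2$ and $0<r<1$. For every $m$ there are piecewise linear $k$-pulse carriers of slope $8k$ such that, for all $u\in[-r,r]^m$,
\[
\mu(u)\ge\kappa m^{-k/(k-1)},\qquad\lambda(u)\ge\kappa m^{-C},
\]
where $\kappa,C>0$ depend only on $k$ and~$r$.
\end{theorem}

To interpret these statements, fix $r$ and $L$ and let $m$ grow. With one pulse per period, the switching instants must be accurate to at least a constant times $m/\log m$ \emph{bits} if the ripples are to stay independent throughout~$B$. By Lemma~\ref{lem:basic}(a), the worst-case excitation is also nearly exponentially small. Since the position of $B$ is arbitrary, this is not an effect of saturation.

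For the best triangular carriers, the number of bits lies asymptotically between $rm$ and~$m/G$. The ratio of these two bounds tends to $1$ both as $r\to0$ and as $r\to1$. In the latter limit, the cost is one bit per input.

Theorem~\ref{th:multi} offers a remedy. A two-pulse carrier of period $2\eps$ switches as often as a one-pulse carrier of period~$\eps$. Letting the ramps alternate between two suitable shapes therefore makes the margin and the excitation polynomial, at the same switching rate.

\begin{remark}\label{rem:slope}
The slope bound cannot be dropped. Let $\tau:=(1-r)/(16m)$, and let $c_i$ fall linearly on $[2i\tau,(2i+1)\tau]$ and rise linearly during the rest of the period. The falling ramps lie in an arc of length $2m\tau$ and are $\tau$ apart. For $|u_i|\le r$, the instant $e_{i2}$ is at least $(1-r)/4=4m\tau$ away from the falling ramp of~$c_i$. So every $e_{i1}$ is $\tau$-isolated, and $\mu\ge\tau/2$ on $[-r,r]^m$. These carriers have a slope of order~$m$. By Theorem~\ref{th:all}, a polynomial margin with one pulse requires a slope of order at least $m/(\log m\log\log m)$.
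\end{remark}

\subsection{Proof of Theorem~\ref{th:all}}\label{sec:proof1}
Each input offers many possible tuples of switching instants, but takes only one value at a time. We therefore seek a cancellation that uses at most one tuple per input.

Let $n:=\lfloor n_k(\rho)\rfloor$, with $n_k$ as in Lemma~\ref{lem:rainbow} below; $n\ge2$ if $\rho_0$ is large. Cut the circle into the $n$ cells $[\frac{p-1}{n},\frac pn)$, $1\le p\le n$. In the $i$-th side of~$B$, pick $\lfloor2rn/L\rfloor+1\ge rn/L$ values spaced by~$L/n$. To each value attach the tuple $E\in\{1,\dots,n\}^{2k}$ of the cells containing $e_{i1},\dots,e_{i,2k}$, and call $\mathcal F_i$ the family of these tuples.

Since $c_i(e_{ij}(u_i))=u_i$ and $c_i$ is $L$-Lipschitz, two picked values give instants at least $1/n$ apart on every ramp. Their tuples thus differ in every coordinate, and $\sum_i|\mathcal F_i|\ge\rho n$.

Lemma~\ref{lem:rainbow} provides a set $S$, signs $z_i$ and tuples~$E^i$. For $i\in S$, let $u_i$ be the value that produced~$E^i$, and complete $u$ arbitrarily in~$B$. Move every instant to the left end of its cell. By~\eqref{eq:cancel}, the new measures satisfy $\sum_{i\in S}z_i\tilde\nu_i=0$. Hence $\mu(u)\le1/n\le2/n_k(\rho)$, which gives the theorem after adjusting $\kappa$ and~$\rho_0$.\qed

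\begin{remark}
The argument works for any integer $2\le n\le n_k(\rho)$. A digital modulator that rounds the instants down to a clock with $n$ ticks per period is then \emph{exactly} singular somewhere in~$B$. Moreover \eqref{eq:cancel} implies $\sum z_i=0$, so the lost direction is orthogonal to the common mode.
\end{remark}

The lemma rests on the following result \cite[Theorem~1.1]{ABSZZ}; see~\cite{Lin} for a short proof and a generalization.

\smallskip
\noindent\textbf{Rainbow cycle theorem.} \emph{There is a constant $C_0$ such that every properly edge-colored simple graph with $V\ge3$ vertices and average degree at least $C_0\log V\log\log V$ contains a rainbow cycle.}
\smallskip

For $k=1$ we apply it to the graph that joins the two cells of each tuple. For $k\ge2$ we apply it to a Kikuchi graph~\cite{WAM}, pruned as in lower bounds for local codes~\cite{AGKM,HKMMS}. Read modulo~$2$, relation~\eqref{eq:cancel} is a rainbow even cover in the sense of~\cite{AG}. We claim no novelty for this combinatorial technique, and give the details because we need the signs.

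\begin{lemma}\label{lem:rainbow}
For every $k\ge1$ there are $\kappa,\rho_0>0$ with the following property. Set
\begin{align*}
n_1(\rho)&:=\exp(\kappa\rho/\log\rho),\\
n_k(\rho)&:=\kappa(\rho/\log^2\!\rho)^{k/(k-1)}\quad\text{for }k\ge2.
\end{align*}
Let $\rho\ge\rho_0$ and $2\le n\le n_k(\rho)$. Let $\mathcal F_1,\dots,\mathcal F_m\subset\{1,\dots,n\}^{2k}$ satisfy $\sum_i|\mathcal F_i|\ge\rho n$, and assume that distinct members of the same $\mathcal F_i$ differ in every coordinate. Then there are a nonempty set $S$, and for each $i\in S$ a sign $z_i=\pm1$ and a tuple $E^i\in\mathcal F_i$, such that
\begin{equation}\label{eq:cancel}
\sum_{i\in S:\,E^i_j=p}z_i=0\qquad\text{for all $j$ and $p$}.
\end{equation}
\end{lemma}

\begin{proof}
Set $\ell:=\lfloor(n-1)^{1-1/k}/4\rfloor$. We build a bipartite multigraph whose vertices are $2k$-tuples of subsets of $\{1,\dots,n\}$. In a left vertex, the first $k$ subsets have size $\ell+1$ and the last $k$ have size~$\ell$. In a right vertex, these sizes are exchanged. The number of vertices is
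\[
V=2\binom{n}{\ell+1}^k\binom n\ell^k\ge4.
\]

Let $E\in\mathcal F_i$, and let $K=(K_1,\dots,K_{2k})$ satisfy $|K_j|=\ell$ and $E_j\notin K_j$ for all~$j$. Adding $E_j$ to $K_j$ for all $j\le k$ gives a left vertex. Doing so instead for all $j>k$ gives a right vertex. Join these two vertices by an edge of color~$i$, unless some $E'\in\mathcal F_i\setminus\{E\}$ has $E'_j\in K_j$ for all $j\le k$, or for all $j>k$.

This coloring is proper. Indeed, let the edges $(E,K)$ and $(E',K')$ of color $i$ share their left vertex. If $E'\ne E$, then for every $j\le k$ we have $E'_j\in K_j\cup\{E_j\}$ and $E'_j\ne E_j$, which was excluded. So $E'=E$, and then $K'=K$. The same holds for right vertices.

To count the edges, fix $E\in\mathcal F_i$ and draw $K$ uniformly among the $\binom{n-1}{\ell}^{2k}$ possibilities. There are at most $n-1$ other tuples in~$\mathcal F_i$, so the edge is excluded with probability at most
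\[
2(n-1)\Bigl(\frac{\ell}{n-1}\Bigr)^k\le2\cdot4^{-k}\le\frac12.
\]
The average degree is therefore at least
\[
\frac{\rho n}{V}\binom{n-1}{\ell}^{2k}
=\frac{\rho n}{2}\Bigl(\frac{\ell+1}{n}\Bigr)^k\Bigl(\frac{n-\ell}{n}\Bigr)^k
\ge\frac{\rho}{16^k},
\]
where we used $(\ell+1)^k\ge4^{-k}(n/2)^{k-1}$ and $\ell\le n/2$.

On the other hand, $\ell+1\le2n^{1-1/k}$ gives
\[
\log V\le5k\,n^{1-1/k}\log n\le10k\sqrt\kappa\,\frac{\rho}{\log\rho}
\]
for $\kappa\le1$ and $\rho\ge3$; for $k\ge2$ we used $n\le\rho^2$. If $\kappa$ is small enough, this yields $\log\log V\le\log\rho$ and $C_0\log V\log\log V\le\rho/16^k$.

If there are two parallel edges, they form a rainbow cycle of length~$2$. Otherwise the graph is simple, and the rainbow cycle theorem applies. In both cases let $S$ be the set of colors of the cycle, and $E^i$ the tuple of its edge of color~$i$. Go around the cycle, and set $z_i:=1$ if this edge is crossed from left to right, $z_i:=-1$ otherwise. A left-to-right crossing removes $E^i_j$ from the $j$-th subset when $j\le k$, and inserts it when $j>k$. All the subsets come back to their initial value, which is~\eqref{eq:cancel}.
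\end{proof}

\subsection{Proof of Theorem~\ref{th:tri}}\label{sec:proof2}
By~\eqref{eq:tri}, $e_{i1}+e_{i2}=2\gamma_i$ whatever~$u_i$. This reduces both parts to classical facts on subset sums: two of them are always exponentially close, and powers of two keep them distinct.

\emph{Part (i).} Choose $r''\in(r',r)$, and set $\omega:=(r-r'')/4$ and $\eta:=2^{-r'm}$. We may assume $\eta\le\omega$. Each set $\{|c_i|\le r''\}$ has measure~$r''$, so for some instant $\sigma_0$ the set $I:=\{i:|c_i(\sigma_0)|\le r''\}$ has at least $r''m$ elements. Let $d_i\in[0,1)$ be congruent to $2(\gamma_i-\sigma_0)$ modulo~$1$. For $i\in I$ and $|\xi|\le\omega$, the value $u_i:=c_i(\sigma_0+\xi)$ lies in $[-r,r]$ and gives
\begin{equation}\label{eq:mirror}
\nu_i=\pm\bigl(\delta_{\sigma_0+\xi}-\delta_{\sigma_0+d_i-\xi}\bigr).
\end{equation}

Cut $[0,1)$ into $D:=\lceil1/\omega\rceil$ intervals of length at most~$\omega$. For each subset of~$I$, record how many of its $d_i$ fall in each interval, and the integer part of $\eta^{-1}\sum d_i$. There are at most $(m+1)^D(m/\eta+1)$ records, which is less than $2^{r''m}$ for $m$ large. So two distinct subsets have the same record.

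Remove their common elements, and match the remaining ones interval by interval. We get $P\ge1$ disjoint pairs $(i_p,j_p)$ whose differences $\Delta_p:=d_{j_p}-d_{i_p}$ satisfy $|\Delta_p|\le\omega$ and $|\sum_p\Delta_p|\le\eta$. The pairs can be ordered so that all the partial sums $\xi_p:=\Delta_1+\dots+\Delta_p$ lie in $[-\omega,\omega]$. To do so, take next a term whose product with the current sum is nonpositive, as long as there is one. Afterwards the sums move monotonically to~$\xi_P$.

Set $\xi_0:=0$. Apply~\eqref{eq:mirror} to input $i_p$ with $\xi=\xi_{p-1}$ and to input $j_p$ with $\xi=\xi_p$, and set the other inputs to~$0$. As $d_{i_p}-\xi_{p-1}=d_{j_p}-\xi_p$, suitable signs give
\[
\pm\nu_{i_p}\pm\nu_{j_p}=\delta_{\sigma_0+\xi_{p-1}}-\delta_{\sigma_0+\xi_p}.
\]
The sum over $p$ is $\delta_{\sigma_0}-\delta_{\sigma_0+\xi_P}$. It vanishes once one instant of input $j_P$ is moved by $|\xi_P|\le\eta$. Hence $\mu(u)\le\eta$.

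\emph{Part (ii).} Set $N:=\lceil m/G\rceil$, $\omega:=\frac1{2G}-\frac r2>0$ and $\eta:=\omega2^{-N}/N$. Give the inputs distinct phases of the form
\[
\frac{q}{2G}+\omega2^{-l},\qquad0\le q<G,\quad1\le l\le N,
\]
and call $q$ the group of the input. For $u\in[-r,r]^m$, the instants $e_{i1}$ and $e_{i2}$ of group $q$ lie respectively in the two arcs
\[
\frac q{2G}\mp\frac14+\Bigl[-\frac r4,\frac r4+\frac\omega2\Bigr].
\]
These $2G$ arcs are separated by gaps of length $\omega/2\ge\eta$.

Split the $2m$ instants into clusters by cutting the circle at every gap of length at least~$\eta$. Consider the multigraph whose vertices are the clusters, and where input $i$ is an edge from the cluster of $e_{i1}$ to that of~$e_{i2}$. We claim it is a forest.

A cycle would stay within one group and alternate between its two arcs, so it would have even length. Give its edges alternating signs~$\zeta_i$. Then
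\[
\sum_i\zeta_i(e_{i1}+e_{i2})=2\sum_i\zeta_i\gamma_i=2\omega\sum_i\zeta_i2^{-l_i}.
\]
The $l_i$ being distinct, the right-hand side has modulus at least $2\omega2^{-N}=2N\eta$. On the left-hand side, each cluster of the cycle contributes the difference of two of its instants. The clusters of one arc have total diameter less than~$N\eta$, so the modulus is less than~$2N\eta$. This contradiction proves the claim.

The edges of a nonempty set $S$ thus form a forest, and a leaf of it is an $\eta$-isolated instant of~$S$. By Lemma~\ref{lem:basic}(b), $\mu(u)\ge\eta/2$.

Finally, let $z\in\Rset^m$. By Lemma~\ref{lem:basic}(c), the mass of $\sum z_i\nu_i$ on any cluster has modulus at most $\sqrt6\,\eta^{-3/2}\norm{w_z}$. Deleting edge $i$ splits its tree in two, and the total mass on either part is~$\pm z_i$. So $|z_i|\le2m\sqrt6\,\eta^{-3/2}\norm{w_z}$, whence $\lambda(u)\ge\eta^3/(24m^3)$. Both estimates follow from $\eta\ge\omega2^{-m/G}/(2m)$.\qed

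\subsection{Proof of Theorem~\ref{th:multi}}\label{sec:proof3}
We start from the triangular carrier of period $1/k$ and shift the middle part of each ramp at random. Set $\omega:=(1-r)/(16k)$, and let the offsets $o_{ij}$ be independent and uniform on $[0,\omega]$. Define
\begin{align*}
\bar o_i&:=\frac1{2k}\sum_j(-1)^jo_{ij},\qquad
\chi(v):=\min\Bigl(1,\frac{1-|v|}{1-r}\Bigr),\\
e_{ij}(v)&:=\frac{2j-1+(-1)^jv}{4k}+\chi(v)\bigl(o_{ij}-(-1)^j\bar o_i\bigr).
\end{align*}
The last term vanishes at $v=\pm1$, and its derivative has modulus at most $2\omega/(1-r)=1/(8k)$. So $e_{ij}$ maps $[-1,1]$ monotonically onto $[\frac{j-1}{2k},\frac j{2k}]$, with speed at least $1/(8k)$. The time spent at level $+1$ is $\sum_j(-1)^je_{ij}(v)=(1+v)/2$. The inverses of the $e_{ij}$ are therefore the ramps of a piecewise linear $k$-pulse carrier of slope~$8k$.

For $u\in[-r,r]^m$, instants with different ramp numbers are at least $4\omega$ apart, and
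\begin{equation}\label{eq:line}
e_{ij}=\frac{2j-1}{4k}+o_{ij}+(-1)^jt_i,
\end{equation}
where $t_i:=u_i/(4k)-\bar o_i\in[-\frac12,\frac12]$.

We fix offsets for which the conclusion of Lemma~\ref{lem:random} below holds both for $\beta=k$ and for $\beta=3/2$. This event has probability at least~$1/3$. With $\beta=k$, every nonempty $S$ has an $\eta_k$-isolated instant. Lemma~\ref{lem:basic}(b) then gives the bound on~$\mu$.

With $\beta=3/2$, set $\eta:=\eta_{3/2}$, which is of order~$m^{-3}$. Every nonempty $S$ has more than $(2k-3)|S|\ge|S|$ instants that are $\eta$-isolated in it. So at least $|S|/(2k)$ of its inputs own such an instant. Starting from $S_0:=\{1,\dots,m\}$, let $S_{p+1}$ be $S_p$ deprived of these inputs. Then $S_P$ is empty for some $P\le1+2k\log m$.

Let $z\in\Rset^m$, and set
\[
Z_p:=\sum_{i\notin S_p}|z_i|,\qquad R:=\sqrt6\,(\eta/2)^{-3/2}\norm{w_z}.
\]
For $i\in S_p\setminus S_{p+1}$, apply Lemma~\ref{lem:basic}(c), with $\eta/2$ in place of~$\eta$, to an instant of $i$ that is $\eta$-isolated in~$S_p$. The resulting function $\psi_i$ vanishes at the other instants of~$S_p$, so
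\[
|z_i|\le R+\sum_{i'\notin S_p}|z_{i'}|\sum_j\psi_i(e_{i'j}).
\]
At any point at most one of these $\psi_i$ is nonzero. Summing over $i$ thus gives $Z_{p+1}\le(2k+1)Z_p+mR$. As $Z_0=0$,
\[
|z|\le Z_P\le(2k+1)^{1+2k\log m}\,mR.
\]
The right-hand side is a constant times $\norm{w_z}$ times a power of~$m$. This is the bound on~$\lambda$.\qed

The remaining lemma is a unique-neighbor property, of the kind used for expander codes~\cite{SS}. Here it must hold for a continuum of inputs, with only $2k$ random parameters per carrier.

\begin{lemma}\label{lem:random}
Let $\beta>1$ and $\eta_\beta:=\kappa m^{-\beta/(\beta-1)}$, with $\kappa$ small enough in terms of $\beta,k,r$. With probability at least $2/3$, for all $u\in[-r,r]^m$ and all nonempty~$S$, fewer than $2\beta|S|$ instants of $S$ fail to be $\eta_\beta$-isolated in~$S$.
\end{lemma}

\begin{proof}
Write $\eta:=\eta_\beta$ and $C_1:=12k/\omega$. For $\kappa$ small, $C_1m\eta\le1$, and in particular $\eta\le\omega$.

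Suppose the property fails for some $u$ and~$S$, and let $s:=|S|$. Join two instants of $S$ when their distance is less than~$\eta$; they then have the same ramp number. At least $2\beta s$ instants have a neighbor, so this graph contains a forest with $p:=\lceil\beta s\rceil$ edges. In~\eqref{eq:line}, round each $t_i$, $i\in S$, to the nearest multiple $t_i'$ of~$\eta$. Every edge $\{(i,j),(i',j)\}$ of the forest then satisfies
\begin{equation}\label{eq:close}
\bigl|o_{ij}-o_{i'j}+(-1)^j(t_i'-t_{i'}')\bigr|<2\eta.
\end{equation}

Now fix $S$, the rounded values and the forest. Root each tree, and reveal the offsets from the roots outwards. Each edge confines a new offset to an interval of length~$4\eta$. So \eqref{eq:close} holds on all the edges with probability at most $(4\eta/\omega)^p$.

There are at most $(3m/s)^s$ sets of size~$s$, at most $(3/\eta)^s$ choices of rounded values, and at most $\binom{ks^2}{p}\le(3ks)^p$ forests. Since $C_1s\eta\le1$ and $p\ge\beta s$, a failure with $|S|=s$ has probability at most
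\[
\Bigl(\frac{9m}{s\eta}(C_1s\eta)^\beta\Bigr)^s
\le\bigl(9C_1^\beta m^\beta\eta^{\beta-1}\bigr)^s
=\bigl(9C_1^\beta\kappa^{\beta-1}\bigr)^s.
\]
For $\kappa$ small this is at most $4^{-s}$, and $\sum_{s\ge1}4^{-s}=1/3$.
\end{proof}

\section{Demodulation}\label{sec:demod}
A small excitation penalizes every demodulator, and not just those that invert~$\mathcal A$. To see this, consider the instance of~\eqref{eq:sys}
\begin{equation}\label{eq:plant}
\dot\theta=0,\qquad\dot x=u-d,\qquad y=\theta^Tx,
\end{equation}
where $\theta,x\in\Rset^m$ and $d\in(-1,1)^m$ is a known constant load. As in the example of~\cite{SCMR}, observability degenerates at equilibrium: for $x=0$ and $u=d$, the output says nothing about~$\theta$. The virtual measurement $y_v=\eps\theta^T$ is precisely the missing information.

Impress $u=d$ through PWM, starting from $x(0)=\eps s_1(d,0)$. Then $y(t)=\eps\theta^Ts_1(d,t/\eps)$, with no remainder. We observe $dY=y\,dt+\sqrt{N_0}\,dW$ on $[0,T]$, where $W$ is a standard Brownian motion, $N_0>0$, and $T$ is a multiple of~$\eps$.

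\begin{theorem}\label{th:demod}
In this setting, the following holds.
\begin{enumerate}
\item[(i)] If some estimator achieves $|\hat\theta-\theta|<1$ with probability at least $9/10$ for every unit vector~$\theta$, then $\eps^2T\lambda(d)\ge N_0$.
\item[(ii)] If $\lambda(d)>0$, the estimator
\[
\hat\theta:=\frac1{\eps T}\mathcal A(d)^{-1}\int_0^Ts_1\bigl(d,\tfrac t\eps\bigr)\,dY(t)
\]
satisfies $\mathbb E|\hat\theta-\theta|^2\le mN_0/\bigl(\eps^2T\lambda(d)\bigr)$.
\end{enumerate}
\end{theorem}

Fix $r$ and~$L$, let $m$ be large, and let the load range over $[-r,r]^m$. For any one-pulse carriers, Theorem~\ref{th:all} and Lemma~\ref{lem:basic}(a) give a load at which even the crude accuracy in (i) requires
\[
T\ge N_0\,\eps^{-2}\exp(\kappa m/\log m),
\]
with $\kappa>0$ depending only on $r$ and~$L$. For triangular carriers the last factor can be replaced by $4^{r'm}$, for any fixed $r'<r$. With the carriers of Theorem~\ref{th:multi}, a time $N_0\eps^{-2}m^{O(1)}$, rounded up to a whole period, suffices for every load.

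\begin{proof}
(i) Let $z$ be a unit eigenvector of $\mathcal A(d)$ for~$\lambda(d)$. The open unit balls around $z$ and $-z$ are disjoint, so the estimator yields a test between $\theta=z$ and $\theta=-z$ with both error probabilities at most~$1/10$. The two noiseless outputs are opposite, with energy $\eps^2T\lambda(d)$. The smallest average error probability for opposite signals in white noise is that of the matched filter, namely $\Phi\bigl(-\sqrt{\eps^2T\lambda(d)/N_0}\bigr)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(-1)>1/10$, the claim follows.

(ii) The integral is Gaussian, with mean $\eps T\mathcal A(d)\theta$ and covariance $N_0T\mathcal A(d)$. So $\hat\theta$ is unbiased, with covariance $N_0\mathcal A(d)^{-1}/(\eps^2T)$, and it remains to take the trace.
\end{proof}

\section{Examples}\label{sec:example}
The previous bounds are asymptotic, but the cycles behind them appear with few inputs. Take $m\ge7$ regularly interleaved triangular carriers, $\gamma_i=(i-1)/m$, and
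\[
(u_1,u_2,u_3,u_4)=\tfrac1m(2,6,-6,-2).
\]
By~\eqref{eq:tri}, $e_{11}=e_{21}$, $e_{31}=e_{41}$, $e_{12}=e_{32}$ and $e_{22}=e_{42}$. Hence $\nu_1-\nu_2-\nu_3+\nu_4=0$, and $\mathcal A$ is singular at an input whose components are all within $6/m$ of zero. For $m=12$ the four pulses are $(-7,7)$, $(-7,11)$, $(1,7)$ and $(1,11)$, in units of $\eps/24$. The coincidences persist when the same constant is added to the four inputs, so common-mode injection does not remove them.

Over the full range of inputs, three are enough, even with carriers of arbitrary shape.

\begin{proposition}
Consider three one-pulse carriers that do not all reach their extrema at the same two instants. Then $\mathcal A(u)$ is singular for some $u\in(-1,1)^3$.
\end{proposition}

\begin{proof}
Let $R_i$ exchange the two instants at which $c_i$ takes the same value. It is an orientation-reversing homeomorphism of the circle, whose fixed points are the two extrema of~$c_i$. The composition $R_3R_2R_1$ also reverses orientation, so it has two fixed points. By assumption one of them, say $\sigma_0$, is not fixed by all the~$R_i$.

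Set $\sigma_i:=R_i(\sigma_{i-1})$ for $i=1,2,3$. Then $\sigma_3=\sigma_0$, and $S:=\{i:\sigma_i\ne\sigma_{i-1}\}$ is nonempty. For $i\in S$, the value $u_i:=c_i(\sigma_i)$ lies in $(-1,1)$ and gives $\pm\nu_i=\delta_{\sigma_i}-\delta_{\sigma_{i-1}}$. These measures add up to zero.
\end{proof}

For the phases $0,\frac13,\frac23$, a singular point is $u_1=u_2=u_3=-\frac13$, where the three pulses tile the period. The lost direction is then the common mode $(1,1,1)$, which a star-connected motor ignores. This agrees with the good behavior of three-phase interleaving reported in~\cite{IECON}. In the first example the lost direction is orthogonal to the common mode, so that behavior does not extend to seven phases or more.

\section*{Conclusion}
With many inputs, the dependence of the PWM-induced probing signals on the control is a real obstacle. No fixed one-pulse carriers of bounded slope avoid a nearly exponential loss at the worst constant input. With $k\ge2$ pulses the loss can be polynomial, and the optimal exponent of the timing margin is $k/(k-1)$.

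The lower bounds concern worst-case operating points, not typical ones. They do not cover modulators that place each pulse according to all the inputs, or carriers without a common period. We have not determined the best polynomial order of the excitation for $k\ge2$, nor whether the logarithm in Theorem~\ref{th:all} is needed for $k=1$. That logarithm would disappear if the factor $\log\log V$ could be removed from the rainbow cycle theorem.

\end{document}
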